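# A Primal Proof of the Sign Recovery Properties of the Fused Lasso

Claude

*Autonomous unpublished manuscript*

Rinaldo's *Corrections to Properties and Refinements of the Fused Lasso* studies when the fused lasso finds the jumps of a piecewise constant signal in Gaussian noise. A staircase block of length at least two prevents consistent recovery, while peaks and valleys are recovered if the jumps are large and the tuning parameter is suitably chosen. This note gives a self-contained proof that uses neither dual variables nor Brownian bridges. The idea is that, on an interior peak, a lower bound for the fit coincides with its average, so the fit is constant there. Read as a statement about the whole estimator, the original positive claim needs a small margin in the jump size and an extra error term for the two end blocks. Both are supplied, and examples show that neither can be omitted.

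## 1 Introduction

Let $Y_i=\mu^0_i+\epsilon_i$ for $i=1,\dots,n$, with independent $N(0,\sigma^2)$ errors and $\sigma>0$. The signal $\mu^0$ has $J\ge1$ jumps, the smallest of size $\delta$. They cut $\{1,\dots,n\}$ into $J+1$ *blocks*, whose lengths range from $b_{\min}$ to $b_{\max}$. All these quantities may depend on $n$. For $\lambda>0$, the fused lasso estimator is the unique minimizer

$$\widehat\mu=\operatorname*{argmin}_{\mu\in\mathbb R^n}\ \frac12\|Y-\mu\|^2+\lambda\|\mu\|_{\rm TV},\qquad \|\mu\|_{\rm TV}=\sum_{i=2}^n|\mu_i-\mu_{i-1}|. \tag{1}$$

A block is a *peak* if $\mu^0$ is higher on it than on each adjacent block, a *valley* if it is lower, and a *staircase block* otherwise. The first and last blocks are the *end blocks*, and the rest are *interior*. We write $J_a$ for the number of peaks and valleys.

A block is *recovered at $\lambda$* if $\widehat\mu$ is constant on it and jumps in the correct direction wherever it meets another block. *Perfect sign recovery* means that all blocks are recovered at some common $\lambda>0$.

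The main result of Rinaldo (n.d.), which corrects Rinaldo (2009), consists of three conclusions in its Section 3. Staircase blocks are not recovered consistently. Neither is a non-staircase block of length $b$ when $\lambda/(\sigma b)$ stays bounded. Non-staircase blocks are recovered, with error probability at most $2/n^c$ for a fixed $c>0$, when $\lambda<\delta b_{\min}/4$ and

$$\frac{\lambda}{\sigma}\ \ge\ b_{\max}\sqrt{\tfrac12\log(n^cJ_ab_{\max})}. \tag{2}$$

The argument there builds a candidate dual solution and identifies its pieces as discrete Brownian bridges, a representation due to Rojas and Wahlberg (2014). Harchaoui and Lévy-Leduc (2010) and Qian and Jia (2012) obtain related negative results from the irrepresentable condition. Sardy and Monajemi (2016), also starting from the KKT conditions, give a recovery threshold for large jumps of alternating signs.

We prove the three conclusions directly from (1). What Rinaldo's calculation bounds by $2/n^c$ is the probability that the dual constraints fail on an interior peak or valley. Section 5 deduces that bound too, from (2) alone.

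## 2 The Primal Solution

For an interval $I$ of coordinates, let $\overline Y_I$ and $\overline\mu_I$ be the averages of $Y$ and $\widehat\mu$ over $I$. The *neighbors* of $I$ are the coordinates, at most two, immediately outside it. A neighbor is *higher* if $\widehat\mu$ is strictly larger there than at the adjacent end of $I$. Put

$$\kappa(I)=\#\{\text{neighbors that are not higher}\}-\#\{\text{higher neighbors}\}.$$

Thus $\kappa(I)\le2$ always, and $\kappa(I)\le0$ as soon as one neighbor is higher. Negating $Y$ negates $\widehat\mu$, so each statement below has a mirror image.

**Lemma 2.1.** *For every interval $I$,*

$$\overline\mu_I\ \ge\ \overline Y_I-\lambda\kappa(I)/|I|.$$

*Equality holds if $\widehat\mu$ jumps between $I$ and each of its neighbors.*

*Proof.* Adding a small $h>0$ to $\widehat\mu$ on $I$ changes the objective in (1) by

$$h\,|I|\,(\overline\mu_I-\overline Y_I)+h\lambda\kappa(I)+h^2|I|/2,$$

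which must be nonnegative. Divide by $h$ and let $h\to0$. If $\widehat\mu$ jumps at each neighbor, the same expression is valid for small $h<0$ and gives the reverse inequality. ∎

**Lemma 2.2.** *On any interval $B$, either $\widehat\mu$ is a constant within $2\lambda/|B|$ of $\overline Y_B$, or all its values lie between $\min_BY$ and $\max_BY$.*

*Proof.* By symmetry, only the lower bounds need proof. If $\widehat\mu$ is constant on $B$, apply Lemma 2.1 to $B$. Otherwise let $I$ be a *lowest run*, that is, a maximal subinterval of $B$ on which $\widehat\mu=\min_B\widehat\mu$. It has a higher neighbor, so $\min_B\widehat\mu\ge\overline Y_I\ge\min_BY$. ∎

Lemma 2.1 is the familiar first-order condition, and its equality case is the known formula for the fitted levels (Mammen and van de Geer, 1997; Rojas and Wahlberg, 2014). Lemma 2.2 is a simple instance of the plateau argument behind the min-max formula of Chatterjee (2024). Related ways of localizing the fit to one block appear in Zhang and Chatterjee (2022) and Ghoshal et al. (2026). The contribution here is the use of these two facts to obtain exact recovery.

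## 3 Perfect Sign Recovery

We use the condition $\lambda<\delta b_{\min}/4$ with a margin that disappears as $b_{\max}$ grows:

$$\bigl(1+b_{\max}^{-1/2}\bigr)\lambda\ \le\ \delta b_{\min}/4. \tag{3}$$

Let $\Phi$ be the standard normal distribution function.

**Theorem 3.1.**

*(a) The probability that a staircase block of length $b$ is recovered at some $\lambda>0$ is at most $1/b$.*

*(b) Fix $\lambda>0$ and a peak or valley of length $b\ge2$. With probability at least $1-\Phi\bigl(2\sqrt2\,\lambda/(\sigma b)\bigr)$, it is recovered at no $\lambda'\le\lambda$.*

*(c) Under (2) and (3), with probability at least $1-2/n^c$, all interior peaks and valleys are recovered at $\lambda$. The signal may have staircase blocks elsewhere.*

*(d) Under (2) and (3), all peaks and valleys, including the end blocks, are recovered at $\lambda$ with probability at least*

$$1-\frac2{n^c}-\frac1{(n^cJ_ab_{\max})^{1/4}-1}.$$

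*In particular, if there are no staircase blocks, the probability of perfect sign recovery tends to one.*

### The Staircase Blocks

*Proof of (a).* Suppose that an ascending staircase block $B$ is recovered at some $\lambda$; the descending case is its mirror image. Then $\kappa(B)=0$, so $\widehat\mu=\overline Y_B$ on $B$. Every final segment $I$ of $B$ has a higher neighbor, so $\overline Y_I\le\overline Y_B$. Let $S_j$ be the sum of $Y_i-\overline Y_B$ over the first $j$ coordinates of $B$. Since $S_0=S_b=0$, we have shown that $S_0$ is the smallest of $S_0,\dots,S_{b-1}$. This event does not involve $\lambda$.

Almost surely the minimum is attained only once. Rotating the observations in $B$ cyclically preserves their joint law and rotates the position of the minimum. Each position therefore has probability exactly $1/b$. ∎

The value $1/b$ goes back to Andersen (1953), and the rotation argument is classical (Spitzer, 1956). Hence **a staircase block of length at least two rules out consistent recovery**, however small the noise.

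### The Non-staircase Blocks

*Proof of (b).* By symmetry, let $B$ be a valley, with $w\in\{1,2\}$ adjacent blocks. Let $i\in B$ be next to one of them. If $B$ is recovered at $\lambda'\le\lambda$, then Lemma 2.1, applied to $\{i\}$ and to $B$, gives

$$Y_i\ \le\ \widehat\mu_i\ =\ \overline Y_B+w\lambda'/b. \tag{4}$$

So recovery fails whenever $Y_i-\overline Y_B>2\lambda/b$. The left side is a centered Gaussian of variance $\sigma^2(1-1/b)\ge\sigma^2/2$. ∎

Hence **a bounded ratio $\lambda/(\sigma b)$ rules out consistent recovery** of such a block.

*Proof of (c).* Let $B$ be a peak; valleys are symmetric. Put $t=\overline Y_B-2\lambda/|B|$ and, for each adjacent block $B'$, put $t'=\overline Y_{B'}+2\lambda/|B'|$. Suppose that

$$\max_{B'}Y\ \le\ t'\ <\ t\ \le\ \min_BY\qquad\text{for each adjacent }B'. \tag{5}$$

By Lemma 2.2, the same chain holds with $\widehat\mu$ in place of $Y$. In particular, $\widehat\mu$ jumps correctly at the ends of $B$. If $B$ is interior, the equality case of Lemma 2.1 now gives $\overline\mu_B=t$. Numbers that are all at least $t$ and have average $t$ are all equal, so $B$ is recovered.

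It remains to bound the probability that (5) fails. We use $1-\Phi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$, and rewrite (2) as

$$q:=\exp\Bigl\{-\frac{2\lambda^2}{\sigma^2b_{\max}^2}\Bigr\}\ \le\ \frac1{n^cJ_ab_{\max}}.$$

The outer inequalities in (5) involve at most $3b_{\max}$ observations. An observation minus its block average is a centered Gaussian of variance at most $\sigma^2$, so each violates its inequality with probability at most $q/2$.

There are at most two middle inequalities. Each difference $t-t'$ is Gaussian with variance at most $2\sigma^2/b_{\min}$. By (3), its mean is at least $\delta-4\lambda/b_{\min}\ge4\lambda/(b_{\min}\sqrt{b_{\max}})$. Thus

$$\mathbb P(t\le t')\le\tfrac12\exp\Bigl\{-\frac{4\lambda^2}{\sigma^2b_{\min}b_{\max}}\Bigr\}\le q/2 .$$

For $b_{\max}\ge2$, it follows that (5) fails with probability at most $(3b_{\max}+2)q/2\le2b_{\max}q$. The last bound also holds for $b_{\max}=1$, since the outer inequalities then cannot fail. Summing over the $J_a$ peaks and valleys gives $2/n^c$. ∎

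Hence **under (2) and (3) the interior peaks and valleys are recovered with high probability**, whatever happens on the other blocks.

### The End Blocks

An end block has one neighbor, so its fitted level is shrunk by half as much. Rinaldo's tail calculation does not cover this case.

*Proof of (d).* The bound $2/n^c$ above already covers the failure of (5) on the end blocks. By symmetry, consider a peak $B=\{1,\dots,b\}$ satisfying (5). Its jump is correct, so $\overline\mu_B=\overline Y_B-\lambda/b=t+\lambda/b$.

Suppose that $\widehat\mu$ is not constant on $B$, and let $I$ be a lowest run, so that $\overline\mu_I<\overline\mu_B$. If $b\notin I$, then $\kappa(I)\le-1$, which gives the contradiction $\overline\mu_I\ge\overline Y_I+\lambda/b\ge t+\lambda/b$. So $I$ consists of the last $j$ coordinates of $B$ for some $1\le j<b$. It has a higher neighbor, whence

$$\overline Y_I\le\overline\mu_I<\overline Y_B-\lambda/b.$$

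For fixed $j$, the centered Gaussian $\overline Y_I-\overline Y_B$ has variance at most $\sigma^2/j$. It is therefore below $-\lambda/b$ with probability at most $\frac12q^{j/4}$. The sum over $j\ge1$ and both end blocks is at most $1/(q^{-1/4}-1)$. ∎

The margin in (3) costs nothing asymptotically when the longest block grows.

**Corollary 3.2.** *Assume (2), $\lambda<\delta b_{\min}/4$ and $b_{\max}\to\infty$. For any $c'\in(0,c)$ and all large $n$, the conclusions of (c) and (d) hold at $\lambda'=\lambda/(1+b_{\max}^{-1/2})$, with $c'$ in place of $c$.*

*Proof.* The value $\lambda'$ satisfies (3). It eventually satisfies (2) with $c'$, because $\lambda'/\lambda\to1$ and $J_ab_{\max}\le n^2$. ∎

## 4 Discussion

The proof rests on one perturbation of the objective, a Gaussian tail bound and a rotation. It also explains condition (2): the shrinkage $2\lambda/b_{\max}$ should exceed the usual bound $\sigma\sqrt{2\log(n^cJ_ab_{\max})}$ on individual centered errors. For this reason no boundary crossing problem arises on interior peaks and valleys. Since no global candidate solution is built, part (c) describes the actual estimator even when a staircase would make such a candidate infeasible.

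Theorem 3.1 departs from a literal reading of the original claim in two places. The following examples show that this reading is false in both.

*Some margin is needed for bounded blocks.* Take blocks of length two, with levels alternating between $0$ and $\delta=3\sigma\sqrt{\log n}$. Then $\lambda=\sigma\sqrt{2.2\log n}$ satisfies both $\lambda<\delta b_{\min}/4$ and (2) with $c=1/10$. Suppose that all blocks are recovered at some $\lambda'$.

By (4), applied to the interior valleys, $\lambda'$ is at least the maximum of about $n/4$ independent $N(0,\sigma^2/2)$ variables. This maximum is $(1+o_P(1))\sigma\sqrt{\log n}$. By Lemma 2.1, an interior peak $B$ next to an interior valley $B'$ satisfies $2\lambda'<\overline Y_B-\overline Y_{B'}$. Over about $n/4$ disjoint pairs these differences are independent $N(\delta,\sigma^2)$, with minimum $(3-\sqrt2+o_P(1))\sigma\sqrt{\log n}$. Since $3-\sqrt2<2$, the probability of perfect sign recovery tends to zero.

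*The end block term is needed.* Take four blocks $B_1,\dots,B_4$ of length $b=n/4$, with levels $0,\delta,0,\delta$ and equality in (2) and (3). By (4) and Lemma 2.1, recovery of all blocks at $\lambda'$ requires

$$4(Y_b-\overline Y_{B_1})\ \le\ 4\lambda'/b\ <\ \overline Y_{B_2}-\overline Y_{B_3}.$$

The right side is at most $\delta$ with probability $1/2$. Independently, the left side exceeds $\delta$ with probability $n^{-(1+c)/4+o(1)}$, because $\delta/(4\sigma)\sim\sqrt{\frac12(1+c)\log n}$. So the exponent $1/4$ in (d) is sharp, and the failure probability eventually exceeds $2/n^c$ when $c>1/3$.

## 5 Appendix: The Dual Form of the Results

Nothing above depends on this section. It recovers the statements that Rinaldo (n.d.) phrases in terms of dual variables.

List the blocks as $B_1,\dots,B_{J+1}$, with lengths $b_l$. Let $s_l$ be the sign of the jump from $B_l$ to $B_{l+1}$, and set $s_0=s_{J+1}=0$. Fix $\lambda$, let $m$ equal $\overline Y_{B_l}+\lambda(s_l-s_{l-1})/b_l$ on $B_l$, and put $z_k=\sum_{i\le k}(m_i-Y_i)$. At the $j$th coordinate of $B_l$,

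$$z=\lambda s_{l-1}+j\lambda(s_l-s_{l-1})/b_l-S_{l,j}, \tag{6}$$

where $S_{l,j}$ is the sum of the first $j$ centered observations in $B_l$. The processes $S_{l,\cdot}/\sigma$ are the discrete Brownian bridges of Rinaldo's note. Let $K_l$ be the event that $|z|\le\lambda$ on $B_l$, and let $G$ be the event that the jumps of $m$ have signs $s_1,\dots,s_J$.

**Proposition 5.1.** *All blocks are recovered at $\lambda$ if and only if the independent events $G,K_1,\dots,K_{J+1}$ all occur.*

*Proof.* The block averages and the centered blocks are mutually independent, which gives the independence. If all blocks are recovered, Lemma 2.1 gives $\widehat\mu=m$, so $G$ holds. The same lemma and its mirror image, applied to $\{1,\dots,k\}$, give $|z_k|\le\lambda$.

Conversely, suppose that all the events occur. By (6), $z=\lambda s_l$ at the end of $B_l$, and in particular $z_n=0$. Summation by parts gives

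$$\langle Y-m,\mu\rangle=\sum_{k<n}z_k(\mu_{k+1}-\mu_k)\le\lambda\|\mu\|_{\rm TV}$$

for every $\mu$, with equality at $\mu=m$. Expanding the square in (1), the objective at $\mu$ exceeds that at $m$ by at least $\frac12\|\mu-m\|^2$. Hence $\widehat\mu=m$. ∎

This is the representation in Rinaldo's Lemma 3.1, with the sign event $G$ and the second boundary on staircase blocks restored.

On an interior peak, the increments of $z$ are $t-Y_i$. If every $Y_i\ge t$, then $z$ moves monotonically from $\lambda$ to $-\lambda$, and $K_l$ holds. Valleys are symmetric. So under (2) alone, the dual constraints fail on some interior peak or valley with probability at most $J_ab_{\max}q/2\le1/(2n^c)$. This implies the original bound $2/n^c$.

Finally, put $a_l=\lambda/(\sigma b_l)$ on such a block. The variance of $S_{l,j}$ is at most $\sigma^2\min(j,b_l-j)$. By (6), a violation at some $j$ with $\min(j,b_l-j)\ge f$ has probability at most $\sum_{j\ge f}e^{-2a_l^2j}$. When $a_l$ is bounded away from zero, this vanishes as $f\to\infty$, which gives Rinaldo's observation that violations occur only near the ends of the block.

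## References

Andersen, E. S. (1953). On the fluctuations of sums of random variables, *Mathematica Scandinavica*, 1, 263–285.

Chatterjee, S. (2024). Minmax trend filtering: generalizations of total variation denoising via a pointwise formula, arXiv:2410.03041.

Ghoshal, D., Goswami, S. and Chatterjee, S. (2026). Limit distribution theory for univariate total variation denoising, arXiv:2612.47023.

Harchaoui, Z. and Lévy-Leduc, C. (2010). Multiple change-point estimation with a total variation penalty, *Journal of the American Statistical Association*, 105(492), 1480–1493.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines, *Annals of Statistics*, 25(1), 387–413.

Qian, J. and Jia, J. (2012). On pattern recovery of the fused lasso, arXiv:1211.5194.

Rinaldo, A. (2009). Properties and refinements of the fused lasso, *Annals of Statistics*, 37(5B), 2922–2952.

Rinaldo, A. (n.d.). Corrections to Properties and Refinements of the Fused Lasso, note.

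Rojas, C. R. and Wahlberg, B. (2014). On change point detection using the fused lasso method, arXiv:1401.5408.

Sardy, S. and Monajemi, H. (2016). Threshold selection for total variation denoising, arXiv:1605.01438.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory, *Transactions of the American Mathematical Society*, 82, 323–339.

Zhang, T. and Chatterjee, S. (2022). Element-wise estimation error of generalized fused lasso, arXiv:2203.04369.
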